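\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.3cm,vmargin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Deterministic computation of the cumulative distribution function\\ of a linear permutation statistic in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an arbitrary linear permutation statistic, such as Pitman's or Spearman's
correlation, a deterministic algorithm is given which computes the complete null
distribution function with uniform error $\eps$, in time polynomial in the
input length and $1/\eps$. No assumption is placed on the data. The
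characteristic function of the statistic is a permanent. It is shown that the
permanent of \emph{every} complex $n\times n$ matrix can be computed to within
$\eps$ times its Carlen--Lieb--Loss bound, using one singular value decomposition
and $O(n^3/\eps^2)$ further operations. The proof rests on the inequality
$|\per A|\le e^{-n}\det(I-A^*A)^{-5}$, established here for all $A$ with
$\norm{A}<1$. For bounded scores, the method also yields exponentially small
$p$-values with relative error $\eps$. One application is to finite-sample
confidence intervals for a continuously valued factor.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G09, 62G10, 15A15, 68W25

\section{Introduction}

A permutation test compares an observed statistic with the values it takes when
the observations $X_1,\dots,X_n$ are reassigned to the design points
$a_1,\dots,a_n$ in all $n!$ ways. Its level is guaranteed at every sample size,
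provided only that the observations are exchangeable under the null hypothesis.
The basic statistic is $\sum_j a_jX_{\omega(j)}$, with $\omega$ a random
permutation \cite{Pit37}. Its distribution is usually simulated, so that the
outcome of the test depends on random numbers as well as on the data. Normal
approximation \cite{Hoe51,Bol84} avoids this, but its error cannot be reduced at
fixed $n$.

In \cite{Pit19a,Pit19b}, Pitschel removes the simulation from linear bootstrap
methods. There the observations are drawn \emph{with} replacement. The
characteristic function is then a product, which is evaluated and inverted
numerically. Whether this approach can supply confidence intervals for
continuously valued factors is left open in \cite{Pit19b}. For such a factor,
the classical distribution-free interval comes from the permutation test, i.e.\
from the same linear mixture drawn \emph{without} replacement. The product is
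then replaced by the permanent of a complex matrix.

The present text shows that the deterministic approach can be carried through
nevertheless. The main statement is Theorem~\ref{thm:cdf}: for every integer
matrix $(c_{jk})$, the distribution function of $\sum_jc_{j\omega(j)}$ can be
computed with uniform error $\eps$ in deterministic time polynomial in the input
length and $1/\eps$. Ties, lattice structure and outliers are all permitted. In
particular, the bound on the concentration of the distribution assumed in
\cite[Theorem~4]{Pit19b} is not needed. Exact computation is \#P-hard
\cite{Dro18}, so a polynomial dependence on $\log(1/\eps)$ cannot be expected.

Earlier algorithms with comparable guarantees use independence of the summands,
or a design with a bounded number of levels. Examples are the Fourier method of
\cite{PT83}, and the approximation schemes for knapsack counting and independent
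sums in \cite{GKM11,LS14,JPS26}. A recent randomized algorithm handles the
two-sample case in nearly linear time \cite{CMMZ26}. When all $a_j$ differ, the
recursions behind the deterministic methods have to remember which observations
are already used. Even for Spearman's coefficient, the exact methods take
exponential time \cite{WB01}. No deterministic polynomial-time approximation
seems to have been available.

On the side of the permanent, the randomized estimator of Gurvits \cite{Gur05}
has error $\eps\norm{A}^n$. Near the all-ones matrix this is exponentially larger
than the error $\eps\,n!$ required here. Barvinok computes permanents of bounded
rank exactly \cite{Bar96}, and approximates those of matrices entrywise close to
the all-ones matrix in quasi-polynomial time \cite{Bar16}. For nonnegative
matrices there is the randomized scheme of \cite{JSV04}, and Yi \cite{Yi26}
recently gave a deterministic one for dense nonnegative matrices.
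Theorem~\ref{thm:per} below allows arbitrary complex entries. Its error is
measured against the sharp Hadamard-type bound of Carlen, Lieb and Loss
\cite{CLL06}. In this generality the guarantee appears to be new for randomized
algorithms also.

Section~\ref{sec:setting} fixes the notation, and section~\ref{sec:elementary}
prepares an expansion of the permanent and an inversion formula.
Section~\ref{sec:main} contains the permanent inequality, the algorithm and the
main result. Small tail probabilities are treated in section~\ref{sec:tail}.
Finite precision and one auxiliary estimate are dealt with in the appendices.

\section{Setting and common definitions}
\label{sec:setting}

Let $n\ge2$, let $(c_{jk})$ be an $n\times n$ matrix of integers written in
binary, and let $\omega$ be uniformly distributed on the permutations of
$\{1,\dots,n\}$. Rational data are covered by clearing denominators. Define
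\begin{align}
 Z=Z(\omega):=\sum_{j=1}^n c_{j\omega(j)},\qquad
 F_Z(x):=P(Z\le x),\qquad G(\nu):=\E\exp(2\pi i\,\nu Z).
\end{align}
The linear mixture is the case $c_{jk}=a_jX_k$. With
$\per A:=\sum_\omega\prod_jA_{j\omega(j)}$ one has, as in \cite{Roo19},
\begin{align}
 G(\nu)=\frac{\per U(\nu)}{n!},\qquad U(\nu)_{jk}:=\exp(2\pi i\,\nu c_{jk}).
 \label{eq:G}
\end{align}

The singular values of a complex $n\times n$ matrix $A$ are
$\sigma_1\ge\dots\ge\sigma_n$. Write $\norm A=\sigma_1$,
$\norm A_F=(\sum_l\sigma_l^2)^{1/2}$ and $\norm A_*=\sum_l\sigma_l$. A singular
value decomposition (SVD) is written
\begin{align}
 A=\sum_{l=1}^n\sigma_l\,u_lv_l^{T}, \label{eq:svd}
\end{align}
with orthonormal bases $(u_l)$ and $(v_l)$ of $\mathbb C^n$. The entrywise
product is denoted by $\circ$. For $\alpha\in\mathbb N_0^n$ set
$|\alpha|=\sum_l\alpha_l$, $\alpha!=\prod_l\alpha_l!$ and
$\sigma^\alpha=\prod_l\sigma_l^{\alpha_l}$, where $0^0=1$. Complex Gaussian vectors
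$g$ are centred and circularly symmetric, with covariance $\E gg^*$.

Throughout, $0<\eps<1$. ``Operations'' are arithmetic operations, comparisons and
evaluations of elementary functions. Appendix~\ref{sec:precision} explains why all
the algorithms also have polynomial bit complexity.

\section{Towards the algorithm: Expansion and inversion of $G$}
\label{sec:elementary}

The first lemma is the classical Binet--Cauchy formula for permanents, in the form
used for matrices of bounded rank in \cite{Bar96}.

\begin{lemma}\label{lem:expansion}
Let $A$ be as in \eqref{eq:svd}. For $|\alpha|=m\le n$, let $L_\alpha$ be the
coefficient of $y^\alpha$ in $\prod_{j=1}^m\sum_lu_l(j)y_l$, and define $R_\alpha$
in the same way from the $v_l$. Then
\begin{align}
 \per A=\sum_{|\alpha|=n}\alpha!\,\sigma^\alpha L_\alpha R_\alpha. \label{eq:expansion}
\end{align}
If $H=\sum_l\lambda_lu_lu_l^*$ with $\lambda_l\ge0$, and $g$ is complex Gaussian
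with covariance $H$, then
\begin{align}
 \per H=\sum_{|\alpha|=n}\alpha!\,\lambda^\alpha|L_\alpha|^2=\E\prod_{j=1}^n|g_j|^2.
 \label{eq:psd}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta$ be complex Gaussian with covariance $I$. By Wick's formula,
\[
 \per A=\E\,\prod_j\Big(\sum_l\sqrt{\sigma_l}\,u_l(j)\zeta_l\Big)
 \prod_k\Big(\sum_l\sqrt{\sigma_l}\,v_l(k)\bar\zeta_l\Big).
\]
Expand and use $\E\,\zeta^\alpha\bar\zeta^{\beta}=\alpha!\,1_{\alpha=\beta}$. For
\eqref{eq:psd}, take $\sigma_l=\lambda_l$ and $v_l=\bar u_l$.
\end{proof}

A single Fourier series, as in \cite{Pit19b}, would need exponentially many terms
to resolve every jump of $F_Z$. Instead, the indicator of a half-line is split
into dyadic windows, and each window is periodized. This is done in
\cite{CMMZ26} with a random period. Here the period runs through a list of primes,
a device known from deterministic sparse Fourier transforms \cite{Iwe07}. The
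parameter $\theta$ is needed only in section~\ref{sec:tail}.

\begin{lemma}\label{lem:inversion}
Let $b\ge1$ be an integer and $\theta\ge0$ rational. In time polynomial in $b$,
$1/\eps$ and the length of $\theta$, one can construct rational frequencies
$\nu_1,\dots,\nu_N$ and complex coefficients $h_1,\dots,h_N$ such that
\begin{align}
 \Big|\,e^{-\theta z}1_{z>0}-\sum_{r=1}^Nh_r\exp(2\pi i\,\nu_rz)\Big|\le\eps
 \qquad\text{for all integers }|z|\le2^b .
\end{align}
Here $N=O(b^6\eps^{-3}\log(2b/\eps))$ and $\sum_r|h_r|=O(b)$.
\end{lemma}

\begin{proof}
Put $\chi(y)=\min(1,\max(0,2y-1))$ and
$\psi_l(y)=(\chi(y)-\chi(y/2))\exp(-\theta2^ly)$. For the integers in question,
telescoping gives
\[
 e^{-\theta z}1_{z>0}=\sum_{l=0}^b\psi_l(z/2^l).
\]
Each $\psi_l$ is continuous, takes values in $[0,1]$ and vanishes outside
$(\frac12,2)$. Its derivative has total variation bounded by an absolute
constant, because $(1+s+s^2)e^{-s/2}$ is bounded for $s\ge0$. Its Fourier transform
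therefore satisfies $|\hat\psi_l(\nu)|=O(\min(1,\nu^{-2}))$. For a prime $p$,
\[
 \sum_{m\in\mathbb Z}\psi_l(y-mp)=\frac1p\sum_{k\in\mathbb Z}\hat\psi_l(k/p)\exp(2\pi i\,ky/p).
\]
The coefficients on the right have absolute sum $O(1)$. For $Q\ge1$, those with
$|k|>pQ$ contribute $O(1/Q)$.

Let $|y|\le2^b$. The left side differs from $\psi_l(y)$ by at most $1$. It differs
only if $p$ divides a nonzero integer in $(y-2,y-\frac12)$. There are at most two
such integers, each with at most $b+1$ prime factors. The average of the truncated
series over the first $R$ primes is thus within $2(b+1)/R+O(1/Q)$ of $\psi_l(y)$.
Sum over $l$, taking $R$ of order $b^2/\eps$ and $Q$ of order $b/\eps$. The primes
used are $O(R\log R)$, which gives the bound on $N$. The coefficients are
elementary integrals.
\end{proof}

\section{Results at one frequency and result for the distribution function}
\label{sec:main}

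The algorithm will keep only those terms of \eqref{eq:expansion} for which
$\sigma^\alpha$ is large. The other terms are controlled by the following
inequality.

\begin{theorem}\label{thm:ineq}
For every complex $n\times n$ matrix $A$ with $\norm A<1$,
\begin{align}
 |\per A|\le e^{-n}\prod_{l=1}^n\frac{\exp(4\sigma_l^2)}{1-\sigma_l^2}
 \le e^{-n}\det(I-A^*A)^{-5}. \label{eq:ineq}
\end{align}
\end{theorem}

\begin{remark}
Inserting $y\le e^{y-1}$ into \eqref{eq:psd} gives
$\per H\le e^{-n}\prod_l(1-\lambda_l)^{-1}$ when $\norm H<1$. Han and Niles-Weed
\cite{HN24} use a bound of this kind for doubly stochastic positive semidefinite
matrices. The gain in \eqref{eq:ineq} is that small singular values enter only
through their \emph{squares}. This is the order seen in McCullagh's asymptotic
formula for doubly stochastic matrices \cite{McC14}.
\end{remark}

\begin{proof}[Proof of the theorem]
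The second inequality follows from $e^y\le(1-y)^{-1}$. By
Lemma~\ref{lem:expansion} and the Cauchy--Schwarz inequality, as in \cite{MN62},
\[
 |\per A|^2\le\per\Big(\sum_l\sigma_lu_lu_l^*\Big)\per\Big(\sum_l\sigma_lv_lv_l^*\Big).
\]
It therefore suffices to prove the first inequality for
$H=\sum_l\sigma_lu_lu_l^*$.

\emph{Step 1: a smooth potential.} For $y\ge0$ set
\[
 w(y):=\frac{3(y-1)^2}{2(2y+1)},\qquad\text{so that}\qquad
 w'(y)=\frac{3(y-1)(y+2)}{(2y+1)^2},\quad w''(y)=\frac{27}{(2y+1)^3}.
\]
The function $y-1-\log y-w(y)$ vanishes at $1$ and has derivative
$(y-1)^3/(y(2y+1)^2)$. This gives the classical Pad\'e bound
\begin{align}
 y\le\exp(y-1-w(y)). \label{eq:pade}
\end{align}
Direct calculation also gives
\begin{align}
 y\,w'^2=\frac{6y(y+2)^2}{(2y+1)^3}\,w\le3w,\qquad
 1-w'-y\,w''=\frac{2(2y+7)}{3(2y+1)^2}\,w\le5w. \label{eq:w}
\end{align}
The first of these bounds amounts to $6y^3+4y^2-2y+1\ge0$. In the second, the
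fraction is largest at $y=0$.

For $z\in\mathbb C^n$ put $W(z):=\sum_jw(|z_j|^2)\ge0$. Let $\partial_j$ and
$\bar\partial_j$ be the Wirtinger derivatives. Then
$\partial_j\bar\partial_kW=0$ for $j\ne k$, and \eqref{eq:w} shows
\begin{align}
 \sum_j|\partial_jW|^2\le3W,\qquad \partial_j\bar\partial_jW\ge1-5w(|z_j|^2).
 \label{eq:W}
\end{align}

\emph{Step 2: change of measure.} Put $d_l=\sigma_l/(1-\sigma_l)$. For $t\ge0$ let
$\xi_t$ be complex Gaussian with covariance $\sum_l\max(d_l-t,0)\,u_lu_l^*$.
Multiplying the law of a scalar complex Gaussian of variance $\sigma<1$ by
$e^{|z|^2}$ gives $(1-\sigma)^{-1}$ times the law of variance $\sigma/(1-\sigma)$.
Hence \eqref{eq:psd} and \eqref{eq:pade} imply
\begin{align}
 \per H\le e^{-n}\,\E\exp\big(\norm g^2-W(g)\big)
 =e^{-n}\prod_l(1-\sigma_l)^{-1}\cdot\E\,e^{-W(\xi_0)}. \label{eq:change}
\end{align}

\emph{Step 3: Gaussian interpolation.} Set
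\[
 a=a(t):=e^{-8t},\qquad f_t:=\exp(-aW),\qquad m(t):=\E f_t(\xi_t).
\]
Let $Q_t$ be the orthogonal projection onto the span of those $u_l$ with $d_l>t$.
Away from the finitely many points $d_l$, the covariance of $\xi_t$ has derivative
$-Q_t$. The function $f_t$ is smooth with bounded derivatives. So $m$ is
continuous, and away from these points the heat equation gives
\[
 m'(t)=\E\Big[\Big(8aWf_t-\sum_{j,k}(Q_t)_{jk}\,\partial_j\bar\partial_kf_t\Big)(\xi_t)\Big].
\]
Since $0\preceq Q_t\preceq I$ and $a\le1$, it follows from \eqref{eq:W} that
\begin{align*}
 \frac1{f_t}\sum_{j,k}(Q_t)_{jk}\,\partial_j\bar\partial_kf_t
 &=a^2\sum_{j,k}(Q_t)_{jk}\,\partial_jW\,\overline{\partial_kW}
   -a\sum_j(Q_t)_{jj}\,\partial_j\bar\partial_jW\\
 &\le3a^2W-a\tr Q_t+5aW\;\le\;8aW-a\tr Q_t .
\end{align*}
Thus $m'(t)\ge e^{-8t}\tr(Q_t)\,m(t)$. Integrate from $0$ to $d_1$ and use
$m(d_1)\le1$. As $d_l\ge\sigma_l$ and $e^{-8t}\ge1-8t$, the result is
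\[
 m(0)\le\exp\Big(-\sum_l\int_0^{d_l}e^{-8t}\,\mathrm dt\Big)
 \le\prod_l\exp(-\sigma_l+4\sigma_l^2).
\]
Insert this into \eqref{eq:change} and use $e^{-\sigma_l}\le(1+\sigma_l)^{-1}$.
\end{proof}

\subsection{Truncating the expansion}

For $\tau>0$, denote by $\per_\tau A$ the sum of those terms of
\eqref{eq:expansion} which have $\sigma^\alpha\ge\tau$.

\begin{lemma}\label{lem:truncation}
Let $\norm A<1$ and $\Delta:=\prod_l(1-\sigma_l)^{-1}$. Then
\begin{align}
 |\per A-\per_\tau A|\le\sqrt\tau\;e^{-n}\,\Delta\exp(4\norm A_*).
\end{align}
Given the SVD, $\per_\tau A$ can be computed with $O(1+n\Delta/\tau)$ operations.
\end{lemma}

\begin{proof}
Each omitted term has $\sigma^\alpha\le\sqrt\tau\,\sigma^{\alpha/2}$. By
Cauchy--Schwarz and \eqref{eq:psd}, the error is at most
\[
 \sqrt\tau\sum_{|\alpha|=n}\alpha!\,\sigma^{\alpha/2}|L_\alpha||R_\alpha|
 \le\sqrt\tau\,\Big(\per\sum_l\sqrt{\sigma_l}\,u_lu_l^*\Big)^{1/2}
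 \Big(\per\sum_l\sqrt{\sigma_l}\,v_lv_l^*\Big)^{1/2}.
\]
Apply Theorem~\ref{thm:ineq} to these two matrices. Their squared singular values
are the $\sigma_l$, which gives the stated bound.

The set $\mathcal A=\{\alpha:|\alpha|\le n,\ \sigma^\alpha\ge\tau\}$ has at most
$\tau^{-1}\sum_{\alpha\in\mathbb N_0^n}\sigma^\alpha=\Delta/\tau$ elements. It is
closed under decreasing a coordinate. It can therefore be generated in order of
increasing $|\alpha|$, together with the values
\[
 L_0=1,\qquad L_\alpha=\sum_{l:\,\alpha_l>0}u_l(|\alpha|)\,L_{\alpha-e_l},
\]
where $e_l$ is the $l$th unit vector. The values $R_\alpha$, $\alpha!$ and
$\sigma^\alpha$ are obtained alongside. Each element costs $O(n)$ operations.
\end{proof}

\begin{remark}
The squares in Theorem~\ref{thm:ineq} are essential here. The matrix $U(\nu)/n$ may
have one singular value $1-O(1/n)$ and about $n$ others of order $1/n$. Then
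$\sum_l\sigma_l$ is bounded, whereas $\sum_l\sqrt{\sigma_l}$ has order $\sqrt n$. A
first-order bound would lose a factor exponential in $\sqrt n$.
\end{remark}

For the matrices needed below, $\norm A_*$ can be large only if $\norm A$ is
noticeably smaller than $1$. The next lemma shows that the second effect
outweighs the first.

\begin{lemma}\label{lem:balance}
Fix $\kappa\ge1$. Suppose that, for some $\gamma\in[0,1]$,
\begin{align}
 \sigma_1=1-\gamma,\qquad \sigma_2\le1-1/\kappa,\qquad
 \norm A_*\le\kappa\,(1+\sqrt{n\gamma}). \label{eq:kappa}
\end{align}
Then $\per A$ can be computed to within $\eps\,n!/n^n$ by one SVD and
$O(n^3/\eps^2)$ operations. The implied constant depends only on $\kappa$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:truncation} is applied to $\rho A$, where
$\rho=\exp(\gamma/(2\kappa)-1/n)<2$. One has $\rho\sigma_1\le e^{-1/n}$ and
$\rho\sigma_2\le e^{-1/(2\kappa)}$. Using $(1-e^{-y})^{-1}\le1+1/y$, this gives
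\[
 (1-\rho\sigma_1)^{-1}\le n+1,\qquad
 (1-\rho\sigma_l)^{-1}\le1+(1+2\kappa)\rho\sigma_l\quad(l\ge2).
\]
Put $B=\exp(C(1+\sqrt{n\gamma}))$, with $C$ sufficiently large in terms of
$\kappa$. By \eqref{eq:kappa}, the matrix $\rho A$ has $\Delta\le nB$ and
$\exp(4\norm{\rho A}_*)\le B$.

Choose $\tau=\eps^2\rho^{2n}/(nB^4)$ and return $\rho^{-n}\per_\tau(\rho A)$. The
error is at most $\eps\sqrt n\,e^{-n}\le\eps\,n!/n^n$. For the cost,
\[
 n\Delta/\tau\le n^3\eps^{-2}B^5\rho^{-2n}
 =n^3\eps^{-2}\exp\big(2+5C+5C\sqrt{n\gamma}-n\gamma/\kappa\big).
\]
The last exponent is bounded above as a function of $n\gamma\ge0$.
\end{proof}

Let $A_1,\dots,A_n$ be the rows of $A$. The inequality of \cite{CLL06} states that
$|\per A|\le n!\,n^{-n/2}\prod_j\norm{A_j}_2$. This is the scale of the error in
the following theorem.

\begin{theorem}\label{thm:per}
For every complex $n\times n$ matrix $A$, a number $\tilde p$ with
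\begin{align}
 |\tilde p-\per A|\le\eps\cdot\frac{n!}{n^{n/2}}\prod_{j=1}^n\norm{A_j}_2
\end{align}
can be computed deterministically by one SVD and $O(n^3/\eps^2)$ operations. In
particular, the error is at most $\eps\,n!$ if all $|A_{jk}|\le1$.
\end{theorem}

\begin{proof}
If a row vanishes, return $0$. Otherwise, by linearity in each row, assume
$\norm{A_j}_2=n^{-1/2}$ for all $j$. Then $\norm A_F=1$, and the required error is
$\eps\,n!/n^n$. Write $\sigma_1=1-\gamma$. One has $\sigma_2\le1/\sqrt2$ and
$\sum_{l\ge2}\sigma_l^2=1-\sigma_1^2\le2\gamma$, whence
$\norm A_*\le1+\sqrt{2n\gamma}$. So Lemma~\ref{lem:balance} applies with $\kappa=4$.
\end{proof}

\subsection{The complete distribution function}

\begin{theorem}\label{thm:cdf}
There is a deterministic algorithm which, given any integer matrix $(c_{jk})$ and
$\eps$, outputs a distribution function $\tilde F$ with at most
$\lceil2/\eps\rceil$ jumps such that
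\begin{align}
 \sup_{x\in\mathbb R}|\tilde F(x)-F_Z(x)|\le\eps .
\end{align}
Its running time is polynomial in the input length and $1/\eps$. More precisely,
let $K=n\max|c_{jk}|$ and $b=\lceil\log_2(2K+2)\rceil$. The algorithm uses
$N=O(b^6\eps^{-3}\log(2b/\eps))$ SVDs of order $n$, and $O(Nn^3b^2/\eps^2)$ further
operations.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:inversion} with $\theta=0$ and accuracy $\eps/4$, at $z=Z-x$.
For every integer $x\in[-K,K]$, taking expectations gives
\[
 \Big|1-F_Z(x)-\sum_rh_r\exp(-2\pi i\,\nu_rx)\,G(\nu_r)\Big|\le\eps/4 .
\]
By \eqref{eq:G} and Theorem~\ref{thm:per}, each $G(\nu_r)$ can be computed to
within $\eps/(4\sum_r|h_r|)$ at the stated cost. These $N$ values do not depend on
$x$. From them, $O(N)$ operations yield a real number $\hat F(x)$ within $\eps/2$
of $F_Z(x)$. At the ends, use the exact values $\hat F(-K-1)=0$ and $\hat F(K)=1$.

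Let $m=\lceil2/\eps\rceil$. For $l=1,\dots,m$, bisection finds an integer $x_l$
with $\hat F(x_l-1)<l/m\le\hat F(x_l)$. This takes $O(b)$ evaluations and does not
require $\hat F$ to be monotone. Set $\tilde F(x)=\#\{l:x_l\le x\}/m$. If $x_l\le x$,
then $l/m\le F_Z(x)+\eps/2$. If $x_l>x$, then $F_Z(x)\le F_Z(x_l-1)$, and so
$l/m>F_Z(x)-\eps/2$. Hence $|\tilde F(x)-F_Z(x)|\le\eps/2+1/m\le\eps$.
\end{proof}

\begin{remark}
Let $Z_1,\dots,Z_d$ be a fixed number of such statistics, formed with the same
$\omega$. Their joint characteristic function is again of the form \eqref{eq:G}.
Multiplying $d$ sums from Lemma~\ref{lem:inversion} therefore gives every
probability $P(Z_1>x_1,\dots,Z_d>x_d)$ to within $\eps$ in polynomial time. This
covers tests of maximum type for several factors.
\end{remark}

\begin{remark}
Consider $Y_j=\beta a_j+\epsilon_j$ with fixed $a_j$ and exchangeable errors
$\epsilon_j$. For a trial slope $s$, the one-sided permutation $p$-value based on
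$X_k=Y_k-sa_k$ is
\[
 p(s)=P\Big(\sum_ja_j(Y_{\omega(j)}-Y_j)+\frac s2\sum_j(a_j-a_{\omega(j)})^2\ge0\Big),
\]
where only $\omega$ is random. It is nondecreasing in $s$. By exchangeability, the
data satisfy $p(\beta)\le\alpha_0$ with probability at most $\alpha_0$. Any $s$ at
which Theorem~\ref{thm:cdf} returns a $p$-value of at most $\alpha_0-\eps$ is thus
a lower confidence bound for $\beta$, with coverage at least $1-\alpha_0$. Such an
$s$ can be sought by bisection, and upper bounds are symmetric. This gives
deterministic finite-sample intervals for a continuously valued factor.
\end{remark}

\section{Small tail probabilities with relative error}
\label{sec:tail}

In this section $c_{jk}=a_jX_k$, with integers $a_j$ and $X_k$. Shifting either
sequence changes $Z$ by a constant, so assume $\min a_j=\min X_k=0$. Let
$M=\max a_j\cdot\max X_k$, and exclude the trivial case $M=0$. Denote by $P_\theta$
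and $\E_\theta$ probability and expectation under the tilted law, which gives
$\omega$ a weight proportional to $e^{\theta Z(\omega)}$.

\begin{theorem}\label{thm:tail}
Fix an integer $\Theta\ge1$, and let $x$ be an integer with
$P_{\Theta/M}(Z>x)\ge\frac12$.

i) $P(Z>x)$ can be computed deterministically with relative error $\eps$, in time
polynomial in the input length and $1/\eps$. The degree of the polynomial does
not depend on $\Theta$.

ii) For every $\eta>0$ there is a $\Theta$, depending only on $\eta$, such that the
assumption holds for all $x\le\max Z-\eta nM$.
\end{theorem}

\begin{remark}
Spearman's coefficient equals $1-12(\max Z-Z)/(n^3-n)$ for $a_j=X_j=j-1$. The
theorem thus applies at all thresholds bounded away from $1$. At a fixed positive
threshold the $p$-value is exponentially small, and direct simulation needs
exponentially many replicates.
\end{remark}

\begin{proof}[Proof of i)]
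\emph{Step 1: the tilted characteristic function.} Let $0\le\theta\le\Theta/M$ and
$\delta=e^{-\Theta}$. By Sinkhorn scaling (see \cite{FL89}), there are
$r_j,s_k>0$ for which $S_{jk}=r_js_k\exp(\theta a_jX_k)$ is doubly stochastic. One
has
\[
 \delta\,S_{jk'}S_{j'k}\le S_{jk}S_{j'k'}\le\delta^{-1}S_{jk'}S_{j'k}.
\]
Summing over $j'$ and $k'$ gives $\delta/n\le S_{jk}\le1/(\delta n)$. For a
frequency $\nu$ put $U=U(\nu)$ and $A=S\circ U$. Then
\[
 \E_\theta\exp(2\pi i\,\nu Z)=\per A/\per S .
\]
It is now verified that $A$ satisfies \eqref{eq:kappa} with $\kappa=4\delta^{-2}$.

The absolute row and column sums of $A$ equal $1$, so $\sigma_1=1-\gamma$ with
$\gamma\in[0,1]$. Those of $A-\delta U/n$ equal $1-\delta$. Since $\norm{U/n}_F=1$,
the second singular value of $U/n$ is at most $1/\sqrt2$. By Weyl's inequality,
$\sigma_2\le1-\delta+\delta/\sqrt2\le1-\delta/4$.

Take unit vectors $u,v$ with $u^*Av=\sigma_1$. Then
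$\sum_{j,k}S_{jk}|u(j)-U_{jk}v(k)|^2=2\gamma$, and therefore
\[
 \norm{U-nuv^*}_F^2=2n^2-2n\re u^*Uv
 =n\sum_{j,k}|u(j)-U_{jk}v(k)|^2\le2n^2\gamma/\delta .
\]
As $\norm{\cdot}_*\le\sqrt n\norm{\cdot}_F$, it follows that
$\norm{S\circ(U-nuv^*)}_*\le\delta^{-3/2}\sqrt{2n\gamma}$. Expanding the exponential
writes $S\circ(nuv^*)$ as a sum over $l\ge0$ of matrices of rank at most one, with
entries
\[
 r_js_k\,\frac{(\theta a_jX_k)^l}{l!}\;n\,u(j)\overline{v(k)} .
\]
Because $r_js_k\le S_{jk}\le1/(\delta n)$, the $l$th matrix has norm at most
$\Theta^l/(\delta\,l!)$. Altogether
$\norm A_*\le\delta^{-2}+\delta^{-3/2}\sqrt{2n\gamma}$, as required.

By the van der Waerden inequality \cite{Ego81,Fal81}, every doubly stochastic
matrix has permanent at least $n!/n^n$. Lemma~\ref{lem:balance} thus computes
$\per A$ to within any prescribed fraction of $\per S$. At $\nu=0$ this gives
$\per S$, and hence $\E e^{\theta Z}=\per S/(n!\prod r_j\prod s_k)$, with prescribed
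relative error. For general $\nu$ it gives $\E_\theta\exp(2\pi i\,\nu Z)$ with
prescribed additive error.

\emph{Step 2: choice of $\theta$.} One may assume $0\le x\le nM$. For every
$\theta$,
\begin{align}
 P(Z>x)=e^{-\theta x}\,\E e^{\theta Z}\cdot I(\theta),\qquad
 I(\theta):=\E_\theta\big[e^{-\theta(Z-x)}1_{Z>x}\big]. \label{eq:tilt}
\end{align}
By step 1 and Lemma~\ref{lem:inversion}, $I(\theta)$ can be computed with
prescribed additive error. The claim is that some point of the grid
$\theta=l/(20nM)$, $l=0,\dots,20n\Theta$, has
\[
 I(\theta)\ge I_0:=e^{-4\Theta}/(5n^2).
\]
Put $q(\theta)=P_\theta(Z>x)$. If $q(0)\ge\frac12$, take $\theta=0$. Otherwise note
that $q'(\theta)$ is the covariance of $Z$ and $1_{Z>x}$ under $P_\theta$, so
$|q'|\le nM$. As $q(\Theta/M)\ge\frac12$, some grid point has
$|q-\frac12|\le\frac1{20}$. At this point Lemma~\ref{lem:boundary} of
appendix~\ref{sec:boundary} gives
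\[
 I(\theta)\ge e^{-2\Theta}P_\theta(x<Z\le x+2M)\ge e^{-4\Theta}n^{-2}q(1-q)\ge I_0 .
\]
Compute $I$ on the whole grid to within $\eps I_0/10$, and select the point with the
largest computed value. There $I\ge\frac45I_0$, so the relative error is at most
$\eps/8$. Compute $\E e^{\theta Z}$ with relative error $\eps/8$ and use
\eqref{eq:tilt}.
\end{proof}

\begin{proof}[Proof of ii)]
Let $m=\lceil2/\eta\rceil$. Divide $[0,\max a_j]$ into $m$ intervals of equal
length, and group the indices $j$ accordingly, with group sizes $n_1,\dots,n_m$.
Start from a permutation maximizing $Z$. Rearranging it within the groups changes
$Z$ by at most $nM/m\le\eta nM/2$. There are $\prod_ln_l!\ge n!/m^n$ such
rearrangements. Hence
\[
 P_{\Theta/M}(Z\le x)\le m^n\exp(-\Theta\eta n/2),
\]
which is at most $\frac12$ once $\Theta\ge(2/\eta)\log(2m)$.
\end{proof}

\section{Conclusion}

The null distribution function of every linear permutation statistic has been
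shown to be computable deterministically, in time polynomial in the input length
and the inverse of the uniform error. The results concern worst-case complexity.
The constant obtained in Lemma~\ref{lem:balance} is very large, and no claim is made
about practical running times. Relative error has been obtained only in the range
of Theorem~\ref{thm:tail}. That range excludes the extreme tail, and it becomes
narrow when a few observations dominate $M$. A deterministic scheme with relative
error at all thresholds is not reached here. The best exponent in
Theorem~\ref{thm:ineq} also remains to be determined.

\appendix

\section{Finite precision}
\label{sec:precision}

Lemma~\ref{lem:truncation} is applied only to matrices $A$ with
$\norm A\le e^{-1/n}$. In time polynomial in $n$ and $s$, one can compute rational
data within $2^{-s}$ of an exact SVD of some matrix $A'$ with
$\norm{A-A'}\le2^{-s}$. For example, apply Jacobi's method to $A^*A$. It reduces the
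squared off-diagonal norm by a factor $1-2/(n(n-1))$ or better per rotation
\cite{GVL13}. With $V$ the product of the rotations, the columns of $AV$ are then
nearly orthogonal. Discard the negligible ones, orthonormalize the others and
complete them to a basis. No separation of the singular values is needed, and the
singular values of $A'$ may be taken rational.

The lemma is then applied to $A'$. The permanents of $A$ and $A'$ differ by at most
$n^{O(n)}2^{-s}$. Once $s$ exceeds a fixed multiple of $\log n$, the quantities
$\Delta$ and $\exp(4\norm A_*)$ change by bounded factors. The threshold $\tau$ may
be replaced by a rational number in $[\tau/2,\tau]$, and the comparisons
$\sigma^\alpha\ge\tau$ are made exactly. The recursion has depth $n$, and
\eqref{eq:expansion} has at most $4^n$ terms, so rounding errors are amplified by at
most $n^{O(n)}$. Hence $s=O(n\log n+\log(1/\eps))$ suffices. The multi-indices are
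kept in sorted lists, at polynomial cost per access.

The entries of $U(\nu)$ are obtained to this precision after reducing
$\nu c_{jk}$ modulo $1$. The scaling factors in section~\ref{sec:tail} are obtained
by Sinkhorn's iteration, which converges geometrically at a rate depending only on
$\Theta$ \cite{FL89}.

\section{Mass of the tilted law next to the threshold}
\label{sec:boundary}

The proof below is an instance of the canonical path argument of Jerrum and
Sinclair \cite{JS89}.

\begin{lemma}\label{lem:boundary}
Let $0\le c_{jk}\le M$, $0\le\theta\le\Theta/M$ and $q=P_\theta(Z>x)$. Then
\[
 P_\theta(x<Z\le x+2M)\ge e^{-2\Theta}n^{-2}\,q(1-q).
\]
\end{lemma}

\begin{proof}
Let $Z(\omega)>x\ge Z(\omega')$. Order the cycles of $\omega^{-1}\omega'$ by their
least elements. Write a cycle as $j_0,\dots,j_{m-1}$, with $j_0$ least and
$\omega'(j_r)=\omega(j_{r+1})$, indices taken modulo $m$. For this cycle and a stage
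$l\in\{0,\dots,m-1\}$, define two permutations $\phi,\phi'$ as follows. On earlier
cycles $(\phi,\phi')=(\omega',\omega)$, and on later ones
$(\phi,\phi')=(\omega,\omega')$. On the cycle itself,
\[
 \phi(j_r)=\begin{cases}\omega'(j_r),&r<l,\\ \omega(j_0),&r=l,\\ \omega(j_r),&r>l,\end{cases}
 \qquad
 \phi'(j_r)=\begin{cases}\omega'(j_l),&r=0,\\ \omega(j_r),&0<r\le l,\\ \omega'(j_r),&r>l.\end{cases}
\]
As the cycles and stages are traversed, $\phi$ moves from $\omega$ to $\omega'$, by
at most one transposition per step. Select the last stage with $Z(\phi)>x$. A
transposition changes $Z$ by at most $2M$, so $Z(\phi)\le x+2M$.

Regard permutations as perfect matchings between rows and columns. The multiset of
edges of $\phi$ and $\phi'$ arises from that of $\omega$ and $\omega'$ by exchanging
the columns of the two edges $(j_0,\omega(j_0))$ and $(j_l,\omega'(j_l))$. Hence
\[
 P_\theta(\omega)P_\theta(\omega')\le e^{2\Theta}P_\theta(\phi)P_\theta(\phi').
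\]
Moreover, $(\phi,\phi',j_0,j_l)$ determines $(\omega,\omega')$. Undoing the exchange
recovers the multiset of edges, and with it the cycles and their order. The current
cycle is the one containing $j_0$. On the other cycles, $\phi$ shows which edges
belong to $\omega$. On the current one, this is fixed by $\omega(j_0)=\phi(j_l)$ and
alternation. Summing over all pairs $(\omega,\omega')$ therefore gives
$q(1-q)\le e^{2\Theta}n^2P_\theta(x<Z\le x+2M)$.
\end{proof}

\end{document}
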